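# W-Separation Is the Strongest Testable Criterion with Greatest Elements

Claude

*Autonomous unpublished manuscript*

**Abstract.** A separation criterion for dynamical systems should certify many conditional independences, and its Markov equivalence classes should have simple representatives. Kempf, Kilbertus and Manten showed that every class of W-separation has a greatest element. Under feedback, however, W-separation misses independences that hold in all linear stochastic differential equations (SDEs). We prove that this loss is unavoidable for directed mixed graphs with self-loops. Consider any criterion that is sound for linear SDEs and can be recovered from conditional independence tests on any number of path segments. If its classes have greatest elements, then every past–future independence it certifies is a W-separation. W-separation attains this bound: its classes are identifiable even from generic linear systems that are not faithful to it. Going beyond the bound has an exponential cost. Under a mild locality condition, one additional independence on an $m$-node graph forces classes with $2^{\lfloor n/m\rfloor}$ maximal elements on $n$ nodes, and this is tight. For the complete criterion, the worst case is $2^{\Theta(n^2)}$.

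## 1 Introduction & Related Work

Constraint-based causal discovery identifies a graph only up to Markov equivalence. Its output is easiest to interpret when the class has a *greatest element*, a member containing all the others. That graph fits the data, and every edge missing from it is missing from the true graph.

For dynamical systems, several frameworks provide greatest elements. Local independence graphs (Didelez, 2008) have them under latent confounding (Mogensen and Hansen, 2020), though not under correlated noise (Mogensen and Hansen, 2022). They describe infinitesimal prediction rather than conditional independence of observed paths. Whole paths obey $\sigma$-separation (Forré and Mooij, 2017; Boeken and Mooij, 2026), whose classes of directed graphs need not have greatest elements. Manten et al. (2025) split paths into a past and a future, and obtained greatest elements for fully observed systems.

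Kempf, Kilbertus and Manten (2026) extended this to latent confounding by means of W-separation. Their theory leaves two questions open.

**(i)** W-separation ignores the internal structure of feedback loops. For additive-noise SDEs, Boeken and Mooij (2026) proved the stronger $d$-separation Markov property, including for time-split systems. Can some of these additional independences be used without losing greatest elements?

**(ii)** The same additional independences make such systems unfaithful to W-separation. Can the W-greatest element still be learned from them?

We answer both questions for graphs with all self-loops. No testable criterion with greatest elements improves on W-separation (Theorem 3.6), and W-separation is itself testable (Theorem 3.3). We then give tight lower bounds on the number of maximal elements under stronger criteria (Theorems 3.9 and 3.10).

Our proofs build on several known ideas. Reversing a cycle preserves $d$-separation in static directed graphs (Richardson, 1996), and Lacerda et al. (2008) treat such reversals as permutations of equations. The closure below is a variant of the collapsed graph of Spirtes (1995). Selecting the most restrictive graph that fits unfaithful data is in the spirit of Raskutti and Uhler (2018). The new points are that cycle reversal forces the whole closure on any criterion with greatest elements, and that the direction of time makes the closure's class identifiable. The second point fails in the static setting (Appendix C).

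## 2 Stochastic Systems, Lifted Graphs and Separation

The model of Kempf et al. consists of vector-valued processes satisfying
$$dX^v_t=\mu^v(t,X)\,dt+\sigma^v(t,X)\,dW^v_t,\qquad t\in[0,1].\tag{1}$$
The coefficients are non-anticipating, Lipschitz and of linear growth. The initial values and Brownian motions are independent. The observed processes are the nodes $V$ of a directed mixed graph (DMG). An edge $u\to v$ records an influence, possibly through latent processes, and $u\leftrightarrow v$ records a latent common cause.

A *grid* $0=t_0<t_1<\dots<t_k\le1$ cuts each path into $k$ segments. The segment $(v,0)$ is $X^v_{[0,t_1]}$. For $i\ge1$, the segment $(v,i)$ is $(X^v_t-X^v_{t_i})_{t\in[t_i,t_{i+1}]}$.

### 2.1 Graph Terminology

**Convention.** Unless stated otherwise, every DMG contains the loops $v\to v$ and $v\leftrightarrow v$ at every node. Thus each process may depend on its own past and on a private latent input. In particular, $v\in\operatorname{pa}(v)$.

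We write $\operatorname{pa}$, $\operatorname{anc}$ and $\operatorname{scc}$ for parents, ancestors and strongly connected components. A set $P$ is *ancestral* if $\operatorname{pa}(P)\subseteq P$. Its *districts* are the connected components formed by the bidirected edges inside $P$. Its *moral graph* is the undirected graph on $P$ joining two nodes whenever both lie in $\operatorname{pa}(\Delta)$ for some district $\Delta$.

**$d$-Separation.** A *collider* on a walk is an inner position with two arrowheads. A walk is *open given $Z$* if its colliders lie in $Z$ and its other positions do not. For disjoint sets $A,B,Z$, we say that $Z$ *$d$-separates* $A$ and $B$ if no open walk joins them.

**Fact 2.1** (Richardson, 2003; Forré and Mooij, 2017). *In a DMG with all directed loops, $Z$ $d$-separates $A$ and $B$ if and only if it separates them in the moral graph of $\operatorname{anc}(A\cup B\cup Z)$.*

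**$\sigma$-Separation.** The *closure* $G^\sigma$ has the following edges:

- $u\to v$, if $u\to v'$ in $G$ for some $v'\in\operatorname{scc}(v)$;
- $u\leftrightarrow v$, if $u'\leftrightarrow v'$ in $G$ for some $u'\in\operatorname{scc}(u)$ and $v'\in\operatorname{scc}(v)$.

The closure is monotone and idempotent. We call $G$ *closed* if $G=G^\sigma$.

**Fact 2.2** (Forré and Mooij, 2017). *$\sigma$-separation in $G$ coincides with $d$-separation in $G^\sigma$.*

**Lifted graphs.** The *$k$-lift* $G^{(k)}$ has node set $V\times\{0,\dots,k-1\}$. It contains $(u,i)\to(v,j)$ when $u\to v$ and $i\le j$. It contains $(u,i)\leftrightarrow(v,j)$ when $u\leftrightarrow v$. Its strongly connected components are the sets $\operatorname{scc}(v)\times\{i\}$, so lifting commutes with closure.

A *statement* consists of a number $k$ and disjoint sets $A,B,Z$ of nodes of $G^{(k)}$, with $A,B\ne\emptyset$. It *holds* for a process and a grid if the segments in $A$ and $B$ are conditionally independent given those in $Z$. It is a *past–future statement* if $k=2$, $A\subseteq V\times\{0\}$ and $B\subseteq V\times\{1\}$. Define

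- $\mathcal I_d(G)$ as the set of statements, over all $k$, that are $d$-separations in $G^{(k)}$;
- $\mathcal I_\sigma(G):=\mathcal I_d(G^\sigma)$;
- $\mathcal I_W(G)$ as the set of past–future statements in $\mathcal I_\sigma(G)$.

The last set is the W-independence model. We have $\mathcal I_W(G)\subseteq\mathcal I_\sigma(G)\subseteq\mathcal I_d(G)$, and adding edges can only shrink each of these sets.

**Fact 2.3** (Kempf et al., 2026). *For every $G$, the class $\{H:\mathcal I_W(H)=\mathcal I_W(G)\}$ has a greatest element $\hat G$.*

We call $\hat G$ a *W-greatest element*. It is closed, since its closure belongs to the same class.

## 3 Separation Criteria on Path Spaces

A *criterion* $\mathcal J$ assigns to every DMG an arbitrary set of statements. The *$\mathcal J$-class* of $G$ consists of all $H$ on the same nodes with $\mathcal J(H)=\mathcal J(G)$. A member is *maximal* if no other member contains it. We first identify two requirements that a criterion must meet to be useful for model (1).

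### 3.1 Markov Property for Linear SDEs

Let $G^\bullet$ be the directed graph obtained by replacing each bidirected edge of $G$ by a latent parent of its endpoints, which has a directed loop. Let $V^\bullet$ be its node set. A *linear model of dimension $N$* on $G$ assigns an $\mathbb R^N$-valued process to each node of $V^\bullet$ through
$$dX_t=MX_t\,dt+dW_t,\qquad X_0\sim\mathcal N(0,I).$$
The block $M_{vu}$ is free if $u\to v$ in $G^\bullet$, and zero otherwise. These models are instances of (1).

**Proposition 3.1.** *Fix $G$, a grid with $k$ segments, and $N\ge2k|V^\bullet|$. Every $k$-segment statement in $\mathcal I_d(G)$ holds for all $M$. For Lebesgue-almost every $M$, no other $k$-segment statement holds.*

The first assertion is a linear version of the Markov property of Boeken and Mooij (2026). We use the proposition only to justify the next definition, and prove it in Appendix B.

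**Definition 3.2.** A criterion is *sound* if $\mathcal J(G)\subseteq\mathcal I_d(G)$ for all $G$. It is *testable* if $\mathcal I_d(G)=\mathcal I_d(H)$ implies $\mathcal J(G)=\mathcal J(H)$.

In words: a criterion that is not sound asserts a false independence for some linear SDE. A criterion that is not testable distinguishes two graphs whose generic linear models give identical answers to conditional independence tests.

### 3.2 Testability of W-Separation

Testability is not evident for W-separation itself. For a directed cycle on $n\ge4$ nodes, the closure is complete, so no pair is W-separable. In a linear model, however, any two non-neighbours can be separated. Inseparability in the graph therefore cannot be read directly from the data.

**Theorem 3.3 (Identifiability without W-faithfulness).** *For DMGs $G,H$ on the same nodes, the following are equivalent:*

*i) $\mathcal I_W(H)\subseteq\mathcal I_d(G)$;*

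*ii) $\mathcal I_W(H)\subseteq\mathcal I_W(G)$;*

*iii) $\mathcal I_\sigma(H)\subseteq\mathcal I_\sigma(G)$.*

*In particular, $\mathcal I_W$ is testable.*

In words: among all graphs whose W-separations hold in a generic linear model, the true graph has the largest W-independence model. Past–future tests on a single grid therefore determine $\hat G$. The proof is in Appendix A.2.

### 3.3 Optimality of W-Separation

A *shift* of $G$ is a permutation $\pi$ of $V$ with $v\to\pi(v)$ for every $v$. For instance, $\pi$ may rotate one directed cycle and fix all other nodes. Define $G^\pi$ by
$$u\to v\in G^\pi\iff u\to\pi(v)\in G,\qquad u\leftrightarrow v\in G^\pi\iff\pi(u)\leftrightarrow\pi(v)\in G.$$

**Lemma 3.4.** *The graph $G^\pi$ has all loops, $\pi^{-1}$ is a shift of it, and $(G^\pi)^{\pi^{-1}}=G$. Moreover, $\mathcal I_d(G^\pi)=\mathcal I_d(G)$.*

**Lemma 3.5.** *If $K^\pi\subseteq K$ for every shift $\pi$ of $K$, then $\mathcal I_d(K)=\mathcal I_\sigma(K)$.*

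The first lemma says that no number of time segments reveals the orientation of a feedback loop. The second says that a graph containing all its reorientations has no independences beyond $\sigma$-separation.

**Theorem 3.6 (Optimality).** *Let $\mathcal J$ be sound and testable, and suppose that the $\mathcal J$-class of $G$ has a greatest element $K$. Then $K$ is a W-greatest element containing $G^\sigma$, and*
$$\mathcal J(G)\subseteq\mathcal I_\sigma(G).$$
*In particular, every past–future statement in $\mathcal J(G)$ is a W-separation of $G$.*

*If all $\mathcal J$-classes have greatest elements, there are at most as many $\mathcal J$-classes as W-classes. If, in addition, adding edges never enlarges $\mathcal J$, then every $\mathcal J$-class is a union of W-classes.*

By Fact 2.3 and Theorem 3.3, W-separation satisfies all these hypotheses. It is therefore the unique largest past–future criterion that is sound, testable and has greatest elements. Allowing more segments gives $\mathcal I_\sigma$, which has the same classes.

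The bound can also be stated for learning algorithms.

**Corollary 3.7.** *Suppose a learner returns a graph $L(G)$ that depends only on $\mathcal I_d(G)$. Assume that it never omits a true edge, so $G\subseteq L(G)$, and that it recovers each of its own outputs, so $L(L(G))=L(G)$. Then $L(G)$ is a W-greatest element containing $G^\sigma$. The learner $L(G)=\hat G$ satisfies these assumptions.*

**Corollary 3.8.** *The $\mathcal I_d$-class of $G$ has a greatest element if and only if $\mathcal I_d(G)=\mathcal I_\sigma(G)$.*

The proofs are in Appendix A.3.

**Example:** The $\mathcal I_d$-class of a directed cycle on $n\ge4$ nodes consists of its two orientations (Appendix A.4). Their union has only $2n$ edges besides loops. A greatest element must also contain the shifts of this union, which join second neighbours, then the shifts of those graphs, and so on. By Theorem 3.6 it is the complete graph.

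### 3.4 Maximal Elements under Stronger Criteria

One might hope to gain some independences by accepting a short list of maximal elements. This is not possible for a *local* criterion, by which we mean one that commutes with relabelling nodes and satisfies $\mathcal J(G)\subseteq\mathcal J(G\sqcup H)$ for disjoint unions.

**Theorem 3.9 (Exponential lower bound).** *Let $\mathcal J$ be sound, testable and local. Suppose $\mathcal J(G)\not\subseteq\mathcal I_\sigma(G)$ for some $G$ on $m$ nodes. Then, for every $n\ge m$, some $\mathcal J$-class on $n$ nodes has at least $2^{\lfloor n/m\rfloor}$ maximal elements.*

*For every $m\ge4$, there is such a criterion for which no class on $n$ nodes has more.*

For the complete criterion the exponent is quadratic. This is the largest possible order, since there are only $2^{3n(n-1)/2}$ DMGs.

**Theorem 3.10.** *As $n\to\infty$ through multiples of $3$, some $\mathcal I_d$-class on $n$ nodes has at least $(1-o(1))\,3^{n^2/3-n}$ maximal elements.*

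Both proofs are in Appendix A.4.

## 4 Conclusion

For graphs with self-loops, W-separation marks the exact limit of what greatest elements can express about conditional independence between path segments. Its classes remain identifiable when feedback makes generic linear systems unfaithful to it. Every stronger local criterion that is sound and testable has classes with exponentially many maximal elements.

The bounds use only linear SDEs, so they constrain Markov properties for any model class that contains them. They do not decide whether $d$-separation is sound for all of model (1). Without self-loops, Theorem 3.6 fails (Appendix C), and we do not determine the best criterion in that setting.

---

# Supplementary Material

## A Proofs

### A.1 Moral Graphs of Lifted Graphs

We first derive Facts 2.1 and 2.2 in the form stated.

*Proof of Fact 2.1.* Put $P=\operatorname{anc}(A\cup B\cup Z)$. An open walk lies in $P$, and consecutive non-colliders on it lie in a common set $\operatorname{pa}(\Delta)$. This gives a moral path avoiding $Z$.

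Conversely, such a path expands into a walk in $P$ from $A$ to $B$ whose non-colliders avoid $Z$. Choose such a walk with the fewest colliders outside $Z$. If $c$ is one of them, follow a directed path from $c$ until it first meets $A\cup B\cup Z$. If it ends in $Z$, insert the path and its reverse at $c$. Otherwise use it to replace the part of the walk before or after $c$. Either operation contradicts minimality. ∎

*Proof of Fact 2.2.* Forré and Mooij (2017, Section 2.8) show that $\sigma$-separation equals $d$-separation in the acyclification $G^{\rm acy}$. Up to loops, this is $G^\sigma$ without the directed edges inside strongly connected components. A $d$-connection in $G^\sigma$ is a $\sigma$-connection there, and hence a $d$-connection in $(G^\sigma)^{\rm acy}=G^{\rm acy}$. The converse follows from $G^{\rm acy}\subseteq G^\sigma$. ∎

**Lemma A.1.** *The ancestral sets of $G^{(k)}$ are the sets $\mathcal P=\bigcup_iP_i\times\{i\}$, where $P_0\supseteq\dots\supseteq P_{k-1}$ are ancestral in $G$. The districts of $\mathcal P$ and their parent sets are*
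$$\tilde\Delta=\bigcup_i(\Delta\cap P_i)\times\{i\},\qquad Q(\Delta)=\bigcup_i\operatorname{pa}(\Delta\cap P_i)\times\{i\},$$
*where $\Delta$ ranges over the districts of $P_0$.*

*Proof.* The edges $(v,i)\to(v,j)$ force the $P_i$ to be nested. The edges within each level force them to be ancestral. These conditions are also sufficient.

Copies of $u$ and $v$ are joined by a bidirected edge exactly when $u\leftrightarrow v$, which includes $u=v$. This gives the districts. Finally, if $(u,i)\to(v,j)\in\tilde\Delta$, then $v\in\Delta\cap P_j\subseteq\Delta\cap P_i$. This gives the parent sets. ∎

### A.2 Proofs on Testability

The implications iii) ⇒ ii) ⇒ i) of Theorem 3.3 are immediate. Throughout this subsection, assume i). Replacing $H$ by $H^\sigma$, we may assume that $H$ is closed. **All ancestors, parents and districts refer to $H$ or its lifts.**

Write $\Delta_P(v)$ for the district of $v$ in $P$. Call $a$ a *strict ancestor* of $b$ if $a\in\operatorname{anc}(b)$ and $b\notin\operatorname{anc}(a)$. A *trek* is a nontrivial walk without colliders. It is either directed or has arrowheads at both ends.

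**Lemma A.2.** *Let $P$ be ancestral and $a,b\in P$. Suppose $G$ contains a trek from $a$ to $b$ with an arrowhead at $b$ and no inner node in $\operatorname{anc}(\{a,b\})$. Then $a\in\operatorname{pa}(\Delta_P(b))$. If $a$ is not a strict ancestor of $b$, then $a\in\Delta_P(b)$.*

*Proof.* We may assume $a\ne b$. Put
$$\mathcal P=(\operatorname{anc}(\{a,b\})\times\{0\})\cup(\operatorname{anc}(b)\times\{1\}),\qquad Z=\mathcal P\setminus\{(a,0),(b,1)\}.$$
Lift the trek by placing its last node at level $1$ and all other nodes at level $0$. The resulting walk in $G^{(2)}$ is open given $Z$.

By i), the nodes $(a,0)$ and $(b,1)$ are then $d$-connected given $Z$ in $H^{(2)}$. They must be adjacent in the moral graph of $\mathcal P$. Lemma A.1 gives a district $\Delta$ of $\operatorname{anc}(\{a,b\})$ and edges of $H$
$$a\to c\in\Delta,\qquad b\to c'\in\Delta\cap\operatorname{anc}(b).$$
The nodes $b,c'$ are strongly connected in $H$, so $b\leftrightarrow c'$ because $H$ is closed. Hence $b\in\Delta\subseteq\Delta_P(b)$, which proves the first claim.

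Now suppose $a$ is not a strict ancestor of $b$. If $c\in\operatorname{anc}(b)$, then $a\in\operatorname{anc}(b)$, and so $b\in\operatorname{anc}(a)$. Thus $c\in\operatorname{anc}(a)$ in every case. Closedness gives $a\leftrightarrow c$, so $a\in\Delta$. ∎

Next, fix any ancestral set $\mathcal P=\bigcup_iP_i\times\{i\}$ of $H^{(k)}$, and write $P=P_0$. Let $\tau(v)=|\{i:v\in P_i\}|$, so that $(v,i)\in\mathcal P$ exactly when $i<\tau(v)$. Define the lexicographically ordered *rank*
$$\rho(v)=(-\tau(v),\,|\operatorname{anc}(v)|).$$
Ancestors of $v$ have rank at most $\rho(v)$. Strict ancestors have smaller rank.

**Lemma A.3.** *Suppose a directed walk in $G$ ends at $u\in P$, and every node of $P$ on it has rank at least $\rho(u)$. Then all these nodes lie in $\Delta_P(u)$.*

*Proof.* We use backward induction along the walk. Let $w\in P$ occupy a non-final position. Let $w'$ be the first later node that lies in $P$ and satisfies $\rho(w')\le\rho(w)$. It exists because $u$ qualifies.

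Every node of $\operatorname{anc}(\{w,w'\})$ lies in $P$ and has rank at most $\rho(w)$. None of them can therefore occur strictly between $w$ and $w'$. Also, $w$ is not a strict ancestor of $w'$. Lemma A.2 and the induction hypothesis give $w\in\Delta_P(w')=\Delta_P(u)$. ∎

Call a directed walk in $G^{(k)}$, possibly trivial, an *entry walk* if its last position is its only position in $\mathcal P$. Lemma A.3 has two consequences.

**(a)** If an entry walk ends in $\tilde\Delta$, then every node of $P$ on its projection to $G$ lies in $\Delta$. Indeed, if $(w,i)$ precedes the last node $(u,j)$, then $\tau(w)\le i\le j<\tau(u)$. Hence $\rho(w)>\rho(u)$.

**(b)** If $S$ is a strongly connected component of $G$, then $S\cap P$ lies in one district. Apply the lemma to walks inside $S$ that end at a node of $S\cap P$ of least rank.

For a district $\Delta$ of $P$, let $R(\Delta)$ be the set of initial nodes of entry walks ending in $\tilde\Delta$. Note that $R(\Delta)\cap\mathcal P=\tilde\Delta$.

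**Lemma A.4.** *The following hold for edges of $(G^\sigma)^{(k)}$.*

1. *If $z\leftrightarrow z'$ with $z\in R(\Delta)$ and $z'\in R(\Delta')$, then $\Delta=\Delta'$. In particular, the sets $R(\Delta)$ are disjoint.*
2. *Let $z\to z'$ with $z'\in R(\Delta)$. If $z\notin\mathcal P$, then $z\in R(\Delta)$. If $z\in\mathcal P$, then $z\in Q(\Delta)$.*

*Proof.* We first prove both claims for edges of $G^{(k)}$.

For 1, project entry walks from $z$ and $z'$ to $G$. Let $u,u'$ be their first nodes in $P$. By (a), $u\in\Delta$ and $u'\in\Delta'$. The walk $u\leftarrow\dots\leftrightarrow\dots\to u'$ is a trek with arrowheads at both ends and no inner node in $P$. One endpoint is not a strict ancestor of the other, so Lemma A.2 gives $\Delta=\Delta'$. Disjointness is the case of a bidirected loop.

For 2, the case $z\notin\mathcal P$ holds by definition. Let $z=(a,i)\in\mathcal P$. An entry walk from $z'$ to $\tilde\Delta$ ends at a level $j\ge i$, so its projection meets $P_i$. Let $w$ be the first node of $P_i$ on it. Then $w\in\Delta$ by (a), and $a\to\dots\to w$ has no inner node in $P_i$. Lemma A.2 gives
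$$a\in\operatorname{pa}(\Delta_{P_i}(w))\subseteq\operatorname{pa}(\Delta\cap P_i).$$
Thus $z\in Q(\Delta)$.

To pass to the closure, it suffices to show that $R(\Delta)$ is a union of strongly connected components of $G^{(k)}$. Let such a component $S$ meet $R(\Delta)$. If $S\cap\mathcal P=\emptyset$, then 2 gives $S\subseteq R(\Delta)$. Otherwise, (b) puts $S\cap\mathcal P$ inside a single $\tilde\Delta'$. Every node of $S$ starts an entry walk inside $S$, so $S\subseteq R(\Delta')$. Disjointness gives $\Delta'=\Delta$. ∎

*Proof of Theorem 3.3.* Let $(A,B,Z)\notin\mathcal I_\sigma(G)$, and take an open walk from $A$ to $B$ in $(G^\sigma)^{(k)}$. Let $\mathcal P$ be the set of ancestors of $A\cup B\cup Z$ in $H^{(k)}$.

Consider a trek in $(G^\sigma)^{(k)}$ whose endpoints lie in $\mathcal P$ and whose inner nodes do not. Following it backwards from each endpoint with an arrowhead, Lemma A.4 shows:

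- if it is directed and ends in $\tilde\Delta$, then it starts in $Q(\Delta)$;
- if it has arrowheads at both ends, then both ends lie in the same $\tilde\Delta\subseteq Q(\Delta)$.

Cut the open walk at its non-colliders in $\mathcal P$. These include its endpoints, and none lies in $Z$. Each piece is a concatenation of treks of the above kind, joined at colliders. All colliders of a piece therefore lie in one $\tilde\Delta$, and both ends of the piece lie in $Q(\Delta)$. A piece without colliders is a single trek, so its ends also lie in a common $Q(\Delta)$.

Consecutive cut points are thus equal or adjacent in the moral graph of $\mathcal P$. By Fact 2.1, $(A,B,Z)\notin\mathcal I_d(H)=\mathcal I_\sigma(H)$. This proves iii).

Finally, if two graphs have the same $\mathcal I_d$, then i) holds in both directions. By ii), they have the same $\mathcal I_W$. ∎

### A.3 Proofs on Optimality

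*Proof of Lemma 3.4.* The edge $v\to\pi(v)$ of $G$ becomes $v\to v$ in $G^\pi$. The loop $v\to v$ becomes $v\to\pi^{-1}(v)$. Bidirected loops are preserved. The first assertions follow.

Let $P$ be ancestral in $G$. Since $\pi^{-1}(v)\to v$, we have $\pi^{-1}(P)\subseteq P$, and hence $\pi(P)=P$. It follows that $\operatorname{pa}^{G^\pi}(P)=\operatorname{pa}^G(P)$, so $P$ is ancestral in $G^\pi$. By symmetry, the two graphs have the same ancestral sets, and so do their lifts.

Fix ancestral sets $P_0\supseteq\dots\supseteq P_{k-1}$. The districts of $P_0$ in $G^\pi$ are the sets $\pi^{-1}(\Delta)$, where $\Delta$ is a district in $G$. Moreover,
$$\operatorname{pa}^{G^\pi}(\pi^{-1}(\Delta)\cap P_i)=\operatorname{pa}^G(\Delta\cap P_i).$$
By Lemma A.1, all lifted moral graphs agree. Fact 2.1 completes the proof. ∎

*Proof of Lemma 3.5.* Shifting preserves the number of edges, so $K^\pi=K$ for every shift.

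An edge $v\to w$ inside a strongly connected component lies on a directed cycle. Rotating this cycle gives $\operatorname{pa}(v)=\operatorname{pa}(w)$. Parent sets are therefore constant on components, so $K$ and $K^\sigma$ have the same directed edges.

It follows that every permutation preserving each component is a shift. Between two distinct components, $K$ thus contains either all bidirected edges or none. Hence $K^\sigma$ differs from $K$ only by bidirected edges inside components.

Fix ancestral sets $P_0\supseteq\dots\supseteq P_{k-1}$, and a district $\Delta$ of $P_0$ in $K^\sigma$. It is a union of components. If it contains at least two, it is also a district in $K$, because neighbouring components are completely joined. If it is a single component, each $P_i$ contains all of it or none of it. Since parent sets are constant on $\Delta$, every district $\Delta'\subseteq\Delta$ in $K$ then satisfies $Q(\Delta')=Q(\Delta)$.

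The lifted moral graphs of $K$ and $K^\sigma$ therefore agree. ∎

*Proof of Theorem 3.6.* By Lemma 3.4 and testability, every $K^\pi$ belongs to the $\mathcal J$-class of $K$. Hence $K^\pi\subseteq K$. Soundness, Lemma 3.5 and $G\subseteq K$ give
$$\mathcal J(G)=\mathcal J(K)\subseteq\mathcal I_d(K)=\mathcal I_\sigma(K)\subseteq\mathcal I_\sigma(G).$$
Since $\hat K$ is closed and W-equivalent to $K$, Theorem 3.3 gives
$$\mathcal I_d(\hat K)=\mathcal I_\sigma(\hat K)=\mathcal I_\sigma(K)=\mathcal I_d(K).$$
Thus $\hat K$ belongs to the $\mathcal J$-class of $K$, which forces $K=\hat K$. In particular, $K$ is closed and contains $G^\sigma$.

Different $\mathcal J$-classes have different greatest elements, which proves the bound on their number.

If adding edges never enlarges $\mathcal J$, then $G\subseteq G^\sigma\subseteq K$ gives $\mathcal J(G)=\mathcal J(G^\sigma)$. By testability, this depends only on $\mathcal I_d(G^\sigma)=\mathcal I_\sigma(G)$. By Theorem 3.3, it depends only on $\mathcal I_W(G)$. ∎

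*Proof of Corollary 3.7.* The criterion $\mathcal J(G):=\mathcal I_d(L(G))$ is sound and testable, and $L(G)$ lies in the class of $G$. If $\mathcal J(H)=\mathcal J(G)$, then
$$H\subseteq L(H)=L(L(H))=L(L(G))=L(G).$$
So $L(G)$ is the greatest element, and Theorem 3.6 applies. The last assertion follows from Fact 2.3 and Theorem 3.3. ∎

*Proof of Corollary 3.8.* Necessity is Theorem 3.6 with $\mathcal J=\mathcal I_d$. Conversely, suppose $\mathcal I_d(G)=\mathcal I_\sigma(G)$. Then $\mathcal I_d(\hat G)=\mathcal I_\sigma(\hat G)=\mathcal I_d(G)$ by Theorem 3.3. The same theorem shows that every member of the class is W-equivalent to $G$, and hence contained in $\hat G$. ∎

### A.4 Proofs on Maximal Elements

*Proof of Theorem 3.9.*

**Lower bound.** Take $s\in\mathcal J(G)\setminus\mathcal I_\sigma(G)$, and put $r=\lfloor n/m\rfloor$. Let $G^+$ consist of disjoint copies $G_1,\dots,G_r$ of $G$ and $n-rm$ isolated nodes. By locality, $\mathcal J(G^+)$ contains the copy $s_i$ of $s$ on each $G_i$.

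Choose a maximal element $K\supseteq G^+$ of its class. Let $K_i$ be the subgraph of $K$ induced on the nodes of $G_i$. Soundness gives $s_i\in\mathcal I_d(K)$, so $s_i\in\mathcal I_d(K_i)$. On the other hand, $s_i\notin\mathcal I_\sigma(K_i)$, because $G_i\subseteq K_i$. By Lemma 3.5, some shift $\pi_i$ of $K_i$ satisfies $K_i^{\pi_i}\ne K_i$.

For $I\subseteq\{1,\dots,r\}$, let $\pi_I$ act as $\pi_i$ on copy $i$ for $i\in I$, and fix all other nodes. This is a shift of $K$, so $K^{\pi_I}$ belongs to the class. Its induced subgraph on copy $i$ differs from $K_i$ exactly when $i\in I$. These $2^r$ graphs are therefore distinct.

They are also maximal. Suppose $K^{\pi_I}\subseteq K'$, with $K'$ in the class. Then $\pi_I^{-1}$ is a shift of $K'$, and $(K')^{\pi_I^{-1}}$ is a member of the class containing $K$. It equals $K$, so $K'=K^{\pi_I}$.

**Tightness.** Fix $m\ge4$. A *cycle component* of $G$ is a connected component that consists of a directed $m$-cycle and loops. Obtain $\mathcal J_m(G)$ from $\mathcal I_W(G)$ by adding the following statements. For every cycle component $S$ and all distinct non-neighbours $a,b\in S$, separate $(a,0)$ from $(b,1)$ by the rest of $S\times\{0,1\}$.

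By Lemma A.1, the added statements lie in $\mathcal I_d(G)\setminus\mathcal I_\sigma(G)$. Thus $\mathcal J_m$ is sound and local, and it exceeds $\mathcal I_\sigma$ on $m$ nodes.

For testability, note that $\mathcal I_d(G)$ determines the moral graph of $V$, which has the same connected components as $G$. A cycle component has an undirected $m$-cycle as its moral graph. Conversely, suppose a component has this moral graph. There are no triangles, so each set $\operatorname{pa}(\Delta)$ covers at most one moral edge. Covering all $m$ edges requires $m$ singleton districts, each with exactly one other parent and each covering a different edge. The component is therefore one of the two orientations of the cycle.

Hence $\mathcal I_d(G)$ determines the added statements. It determines $\mathcal I_W(G)$ by Theorem 3.3, so $\mathcal J_m$ is testable.

Now suppose $\mathcal J_m(G)=\mathcal J_m(H)$. Then $\mathcal I_W(H)\subseteq\mathcal I_d(G)$ and vice versa, so $G$ and $H$ are W-equivalent. They consequently have the same added statements, and thus the same cycle components up to orientation. They also have the same connected components: adjacent nodes are W-inseparable in at least one order, while nodes in different components are separable in both.

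The class of $G$ is therefore a product over its connected components. A cycle component contributes its two orientations. Any other component contributes its W-class with the directed $m$-cycles removed. This set retains its greatest element, since a directed $m$-cycle is not closed. If $G$ has $c\le\lfloor n/m\rfloor$ cycle components, its class has exactly $2^c$ maximal elements. ∎

*Proof of Theorem 3.10.* Divide $V$ into $r=n/3$ triples. Let each node choose one parent from every other triple, uniformly and independently. Add loops, but no further edges. There are $3^{n(r-1)}=3^{n^2/3-n}$ equally likely graphs.

Call a graph *good* if it is strongly connected and any two nodes in different triples have a common child. Such a pair has no common child with probability at most $(8/9)^{n-6}$. For distinct $u,v$, the node $v$ has at least $r-2$ parents outside their triples. Each of these is a child of $u$ independently with probability $1/3$. Hence the proportion of graphs that are not good is at most
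$$n^2\big((8/9)^{n-6}+(2/3)^{r-2}\big)=o(1).$$

For a good graph, the nonempty lifted ancestral sets are $V\times\{0,\dots,j\}$. In their moral graphs, distinct nodes $(u,i)$ and $(v,i')$ are adjacent exactly when $u=v$ or $u,v$ lie in different triples. All good graphs thus belong to one $\mathcal I_d$-class.

In any member of this class, each parent set is a clique of the moral graph of $V$. It therefore contains at most one node of each triple. A member containing a good graph must then have exactly the same directed edges. Distinct good graphs consequently lie below distinct maximal elements. ∎

## B The Markov Property for Linear Models

*Proof of Proposition 3.1.* For statements on observed nodes, $d$-separation in $G^{(k)}$ and in $(G^\bullet)^{(k)}$ agree. A bidirected edge can be replaced by a fork at the level-$0$ copy of its latent node. Conversely, each maximal latent stretch of an open walk can be replaced by a bidirected edge. We work in $(G^\bullet)^{(k)}$.

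**Covariance operator.** Put $p=N|V^\bullet|$ and $\mathcal H=\mathbb R^p\oplus L^2([0,t_k];\mathbb R^p)$. For $f=(c,\varphi)\in\mathcal H$, define
$$\eta(f)=c\cdot X_0+\int\varphi\cdot dX,\qquad\zeta(f)=c\cdot X_0+\int\varphi\cdot dW,$$
and
$$Tf=\Big(0,\ t\mapsto M\big(c+\textstyle\int_0^t\varphi\big)\Big).$$
The map $\zeta$ is a Gaussian isometry, and the SDE gives $\eta((1-T^*)f)=\zeta(f)$. The Volterra operator $T$ has spectral radius zero. Therefore $\eta$ has a bounded covariance operator with inverse
$$\Omega=(1-T^*)(1-T).$$

Decompose $\mathcal H=\bigoplus_x\mathcal H_x$ over lifted nodes, assigning initial values to level $0$. Then $\eta(\mathcal H_x)$ generates the $\sigma$-algebra of segment $x$, and the block $T_{yx}$ vanishes unless $x\to y$. If $U$ is the complement of $Z$, the conditional covariance on $U$ given $Z$ is $(\Omega_{UU})^{-1}$, by the Schur complement formula. A statement holds exactly when the $(A,B)$ block of this operator vanishes.

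**Soundness.** Let $\mathcal P=\operatorname{anc}(A\cup B\cup Z)$. The space $\mathcal H_{\mathcal P}$ is invariant under $T^*$. The same formulas therefore hold on this space with $T_{\mathcal{PP}}$ in place of $T$.

The resulting inverse covariance has a zero $(x,y)$ block unless $x$ and $y$ have a common child in $\mathcal P$, counting loops. Its restriction to $\mathcal P\setminus Z$ is thus block diagonal over the components of the moral graph with $Z$ deleted. So is the inverse of this restriction. Fact 2.1 gives the first assertion.

**Generic completeness.** Suppose $A$ and $B$ are $d$-connected given $Z$. The operator $(\Omega_{UU})^{-1}$ is real analytic in $M$, and there are finitely many statements for fixed $k$. It suffices to find one $M$ with a nonzero conditional covariance between $A$ and $B$.

Take a shortest open walk $x_0,\dots,x_q$. It visits each node at most twice, once for each incoming edge mark, so $q+1\le N$. Assign to each position its own scalar coordinate of the corresponding process. For each edge of the walk, put the entry $\theta$ in $M$ from the coordinate of its tail to that of its head. Set all other entries to zero. The assigned coordinates form a path of length $q$.

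Let $f$ and $g$ be the indicator functions of the time intervals of $x_0$ and $x_q$, placed in their assigned coordinates. Put
$$S=(1-T_{UU})^{-1}(1-T_{UU}^*)^{-1},\qquad F=T_{ZU}^*T_{ZU}.$$
Then $\Omega_{UU}=S^{-1}+F$. For small $\theta$,
$$(\Omega_{UU})^{-1}=\sum_{j\ge0}(-1)^jS(FS)^j.$$
On expanding $S$, every word in $T$ and $T^*$ occurs exactly once. The projection between two adjacent letters is onto $Z$ for the pair $T^*T$, and onto $U$ for every other pair.

At order $\theta^q$, a word contributes to $\langle f,(\Omega_{UU})^{-1}g\rangle$ only if each letter advances one step along the coordinate path. Exactly one word does so. Its pairs $T^*T$ occur at the colliders of the walk.

For $\theta>0$, all its factors preserve nonnegativity. Up to an overall sign, its contribution is therefore at least the term obtained by replacing the projections with those onto $\mathcal H_{x_1},\dots,\mathcal H_{x_{q-1}}$. This term is positive. Indeed, for an edge $x\to y$ of the walk, $T_{yx}$ maps a function that is positive almost everywhere on the interval of $x$ to one that is positive almost everywhere on the interval of $y$. Its adjoint does the same in reverse.

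The coefficient of $\theta^q$ is thus nonzero, which completes the proof. ∎

## C Additional Examples

**Theorem 3.3 needs the direction of time.** Let $G$ have the edges $u\to x\to v\to y\to u$ and $x\to y$. Let $H$ have $x\to y$ and all edges from $\{x,y\}$ to $\{u,v\}$. With one segment, both graphs have exactly one $d$-separation up to symmetry, that of $u$ and $v$ given $\{x,y\}$. It is a $\sigma$-separation in $H$ but not in $G$, whose closure is complete. Whole-path tests therefore cannot determine even the whole-path $\sigma$-separations.

**Theorem 3.6 needs testability.** Modify $\mathcal I_W$ on a single directed $4$-cycle by adding one of its $d$-separations. That cycle becomes a class by itself. The rest of its former class keeps the complete graph as its greatest element. The new criterion is sound and has greatest elements, but it distinguishes the two orientations of the cycle.

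**Theorem 3.6 needs self-loops.** Allow arbitrary DMGs, keeping the definitions of lifts and of $\mathcal I_d$. Let $C$ be the loopless directed $3$-cycle. For each edge $a\to b$ of $C$, the nodes $(b,0)$ and $(a,1)$ are non-adjacent and have no common child in $C^{(2)}$. They are therefore $d$-separated by the other four nodes. They are not W-separable, since $C$ is strongly connected.

Suppose $\mathcal I_d(H)=\mathcal I_d(C)$. These separations exclude reversed edges and bidirected edges between distinct nodes. If an edge $a\to b$ were missing from $H$, the other four nodes would separate $(a,0)$ from $(b,1)$, which they do not in $C$. So $H\supseteq C$. A loop of either kind at $b$ would now create an open walk from $(b,0)$ to $(a,1)$ through the collider $(b,1)$. Hence $H=C$.

Assign one of these separations to $C$, and no statements to any other graph. This criterion is sound and testable, and all its classes have greatest elements. It certifies a past–future statement that is not a W-separation.
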